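# Can Yogurts Learn Their Own Utilities? Demand Inversion at the Cost of One Market-Share Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that inverting a random utility demand system costs no more, up to logarithmic factors, than evaluating it once. Our procedure posts mean utilities to $N$ simulated consumers, one at a time, and sees only what each of them buys. Up to logarithms, it matches the observed share $s_j$ of every brand to within $\sqrt{s_j/N}+1/N$, which is the sampling error of one frequency simulation at known utilities. The model need not be additive, smooth or invertible, and each brand adjusts its utility from its own sales alone. No procedure that observes only choices can improve this rate. Two runs give confidence bounds that contain the whole identified lattice and converge to its extreme points. The result extends to multiple discrete choice under substitutes.

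*Keywords:* random utility models, demand inversion, imperfectly transferable utility, simulation, partial identification

*JEL Classification:* C15, C51, C63

## 1. Introduction

A consumer with taste shock $\varepsilon\sim P$ obtains utility $\mathcal U_{\varepsilon j}(\delta_j)$ from brand $j$ and buys the brand she likes best. Averaging over consumers gives market shares $\sigma(\delta)$. *Demand inversion*, the inner loop of most demand estimators, solves $\sigma(\delta)=s$ for observed shares $s$.

Bonnet, Galichon, Hsieh, O'Hara and Shum (2022; hereafter BGHOS) showed that this is the equilibrium problem of a matching market between consumers and jars of yogurt, and that its solutions form a lattice. For additive random utility models (ARUMs), where $\mathcal U_{\varepsilon j}(\delta_j)=\delta_j+\varepsilon_j$, the equivalence leads to linear programming and auction algorithms. For nonadditive models (NARUMs) they propose a market share adjusting algorithm. They leave its convergence unproved, and report that it becomes infeasible when there are many brands.

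We ask how expensive inversion really is. Shares are usually computed by simulation, so we count simulated choices. Evaluating $\sigma$ at one *known* $\delta$ with $N$ consumers leaves an error of order $\sqrt{\sigma_j/N}$ in share $j$. Inversion must also search over $\delta$, in many dimensions and with no convex objective to guide it. We prove that the search costs only logarithmic factors.

### 1.1 Contribution

1. **Inversion at the accuracy of one evaluation.** With $N$ observed choices we match all $J$ brand shares simultaneously to within $\widetilde O(\sqrt{s_j/N}+1/N)$, where $\widetilde O$ hides powers of logarithms (Theorem 1). If shares are of order $1/J$ and the outside share is bounded away from zero, then $\widetilde O(J/\kappa^2)$ choices give relative accuracy $\kappa$ for *every* brand. The roughness of demand enters only through its logarithm.

2. **Sharp bounds on the identified set.** Two runs enclose the identified lattice with a prescribed probability, and the enclosure converges to the lattice's least and greatest elements (Corollary 1).

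3. **Optimality.** The rate cannot be improved, even in additive models, and one logarithm of the roughness is necessary (Theorem 2).

The proof uses only substitutability, so it also covers bundles of substitutes (Theorem 3). Its constants and logarithmic powers are large: the theorem settles the rate and does not supply a tuned implementation. Proposition 1 gives a weaker guarantee, with small constants, for a single-loop version. We do not analyze the particular algorithm of BGHOS.

### 1.2 Related literature

**Demand inversion literature.** The contraction of Berry, Levinsohn and Pakes (1995) evaluates $\sigma$ repeatedly and relies on logit errors. Berry and Pakes (2007) discuss the difficulties that arise without them. In ARUMs, inversion is a convex problem, to which stochastic gradient methods apply (Genevay et al., 2016). Roth et al. (2020) learn prices that induce a target demand from the purchases of quasilinear buyers.

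For smooth convex problems, Allen-Zhu (2018) and Foster et al. (2019) make the Euclidean norm of the gradient, here the vector of share errors, as small as $\widetilde O(N^{-1/2})$. To guarantee relative accuracy $\kappa$ for every brand, that bound needs order $J^2/\kappa^2$ draws. Theorem 1 thus saves a factor $J$ even in the additive case.

**Two-sided matching and fixed point literature.** Deferred acceptance (Crawford and Knoer, 1981; Kelso and Crawford, 1982) takes a number of steps proportional to the fineness of its price grid. Alaei, Jain and Malekian (2016) give a recursive construction for general utilities. Arunachaleswaran, Barman and Rathi (2019) give an approximation scheme for piecewise linear ones.

Substitutability makes a small step of share adjustment nonexpansive in $\ell_1$ (Crandall and Tartar, 1980). Approximate fixed points of such maps can be found with polynomially many evaluations (Haslebacher et al., 2025), and by two recent preprints in polynomial time (arXiv:2612.23939; arXiv:2612.20066). We therefore do not claim polynomial solvability as new. Those methods use accurate evaluations and control the *total* error. To protect every brand, the total must fall below $\kappa/J$, and one simulated evaluation at that accuracy already takes order $J^3/\kappa^2$ draws.

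**Sources of the method.** We combine three known devices.

- Probabilistic bisection is due to Horstein (1963) and Burnashev and Zigangirov (1974); see also Karp and Kleinberg (2007) and Frazier, Henderson and Waeber (2019). We analyze it as a multiplicative weights method.
- Repeatedly doubling a penalty is Allen-Zhu's recursive regularization.
- The use of an absolute value penalty to keep most coordinates at rest appears in local graph clustering (Fountoulakis et al., 2019).

The main new step is an accounting argument (Lemma 4). The simulation error of a brand that is already in the right place is charged to the evidence that disturbed it. This turns a bound on total error into a bound for each brand.

### 1.3 Organization

Section 2 sets out the framework and Section 3 states the results. Section 4 describes the algorithms, and Section 5 concludes. The appendix treats finite matching markets and contains the proofs.

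## 2. The framework

### 2.1 Basic assumptions

The brands are $\mathcal J=\{1,\dots,J\}$, and $0$ is the outside option. We keep the two assumptions of BGHOS.

**Assumption 1 (Regularity).** $\mathcal U_{\varepsilon j}(\delta_j)$ is measurable in $\varepsilon$, and continuous and increasing in $\delta_j$.

**Assumption 2 (No indifference).** For distinct alternatives $j,k$ and all real $x,y$, the event $\mathcal U_{\varepsilon j}(x)=\mathcal U_{\varepsilon k}(y)$ has probability zero.

Choices are then almost surely unique, and by dominated convergence the shares are continuous in $\delta$.

**Definition 1 (Simulated choice).** The researcher posts $\delta$, a fresh consumer is drawn from $P$, and the researcher observes which alternative she chooses. The posted vector may depend on all earlier choices.

No other access to $\mathcal U$ or $P$ is needed.

### 2.2 Normalization and scale

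We normalize $\delta_0=0$ and write $\sigma=(\sigma_j)_{j\in\mathcal J}$ for the brand shares, with $\sigma_S=\sum_{j\in S}\sigma_j$. The observed shares $s_j$ and $s_0=1-\sum_{j\in\mathcal J}s_j$ are positive. Projection onto an interval or box $I$ is denoted $\Pi_I$. Fix a budget of $N$ choices.

**Assumption 3 (Range and resolution).** The researcher knows $R>0$ and $0<h\le R/N$ such that the following hold on $[-R,R]^J$.

(a) If $\delta_j=-R$, then $\sigma_j(\delta)\le s_j$. If $\delta_j=R$, then $\sigma_j(\delta)\ge s_j$ or $\sigma_0(\delta)\le s_0/2$.

(b) If $\|\delta-\delta'\|_\infty\le h$, then $\|\sigma(\delta)-\sigma(\delta')\|_1\le 1/N$.

A suitable $R$ exists if each consumer ranks brand $j$ below the outside option for low $\delta_j$ and above it for high $\delta_j$. A suitable $h$ always exists, by uniform continuity. Our bounds involve these numbers only through $\log(R/h)$.

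### 2.3 Examples

**Example 2.1 (Pure characteristics).** Let $\mathcal U_{\varepsilon j}(\delta_j)=\delta_j+\nu^\top x_j$, with $\nu$ standard normal and distinct characteristic vectors $x_0,\dots,x_J$ at mutual distance at least $r$. A consumer switches only if she is nearly indifferent between some pair. Hence (b) holds once $h\le r/(2(J+1)^2N)$, and nearly identical products cost only powers of $\log(1/r)$.

**Example 2.2 (Income effects and risk aversion).** Suppose utilities are $K$-Lipschitz in $\delta_j$, and each difference of two utilities has a density bounded by $K$. The same argument gives (b) once $h\le1/(4(J+1)^2K^2N)$. Marginal utilities may differ freely across consumers and brands.

## 3. Inversion Costs One Evaluation

### 3.1 The main theorem

For a failure probability $\alpha\in(0,1)$, put
$$
\Lambda=\Big\lceil\log_2\frac{8RJ^2N}{h\alpha}\Big\rceil,\qquad
\gamma=\frac{C\Lambda^7}{N},\qquad
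\Delta_j=\sqrt{\gamma s_j}+\gamma ,
$$
where $C$ is an absolute constant ($C=6\cdot10^6$ suffices).

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose $\sum_j\Delta_j<s_0/2$. There is a procedure that uses at most $N$ simulated choices and returns $\hat\delta\in[-R,R]^J$ such that, with probability at least $1-\alpha$,*
$$
|\sigma_j(\hat\delta)-s_j|\le\Delta_j\qquad\text{for every }j\in\mathcal J. \tag{3.1}
$$
*The utility posted for a brand depends on the data only through that brand's own past sales. Each choice is processed in $O(J\log N)$ arithmetic operations.*

The shares in (3.1) are the population shares, so the bound includes simulation error. It is the accuracy of one frequency simulation with $N/(C\Lambda^7)$ consumers. The condition on $\sum_j\Delta_j$ only says that the combined tolerance leaves the outside option most of its share.

### 3.2 Bounds on the identified utility set

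When demand is not invertible, BGHOS report the extreme equilibria of a simulated finite market. With independent draws, these need not enclose the identified set. Take one brand, and suppose reservation utilities have a gap at their $s_1$-quantile. The simulated bounds are adjacent order statistics, and they straddle the gap with probability only $O(N^{-1/2})$. Because (3.1) controls every brand, shifting the targets repairs this.

**Corollary 1.** *Suppose $\gamma\le\min_j s_j/16$, and that the hypotheses of Theorem 1 hold for the two targets $s_j^\pm=s_j\pm2\Delta_j$. Let $\hat\delta^\pm$ be the corresponding outputs. With probability at least $1-2\alpha$,*
$$
\hat\delta^-\le\delta\le\hat\delta^+\quad\text{for all }\delta\in\sigma^{-1}(s),
\qquad
|\sigma_j(\hat\delta^\pm)-s_j|\le4\Delta_j\quad\text{for all }j.
$$
*If these hypotheses hold along a sequence with $R$ fixed, $\alpha\to0$ and $\gamma\to0$, then $\hat\delta^-$ and $\hat\delta^+$ converge in probability to the least and greatest elements of $\sigma^{-1}(s)$.*

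### 3.3 The rate cannot be improved

**Theorem 2.** *Fix $s$, a brand $j$ with $s_j\le s_0$, an accuracy $\kappa\in(0,1/4]$ and an integer $K\ge8$. There are $K$ additive models that satisfy Assumptions 1, 2 and 3(a) with $R=1$, and $\|\sigma(\delta)-\sigma(\delta')\|_1\le(K+1)\|\delta-\delta'\|_\infty$ on $[-1,1]^J$, with the following property. Suppose a procedure working in $[-1,1]^J$ uses $N$ choices and achieves $|\sigma_j(\hat\delta)-s_j|\le\kappa s_j$ with probability at least $2/3$ in each model. Then*
$$
N\ge\frac{\log K}{192\,\kappa^2s_j}.
$$

This adapts the usual lower bound for noisy binary search. Theorem 1 attains it up to logarithmic factors, for all brands at once and without additivity.

## 4. Sales-based Algorithms

### 4.1 Substitutes systems

The algorithms apply to a wider class of demand maps.

**Definition 2 (Substitutes system).** Let $\mathcal D=[-R,R]^J$, $s\in[0,1]^J$ and $0<h\le R$. A continuous map $\sigma:\mathcal D\to[0,1]^J$ is a *substitutes system* if:

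- **(S)** $\sigma_S(\delta)\ge\sigma_S(\delta')$ whenever $\delta_j\ge\delta_j'$ for $j\in S$ and $\delta_j\le\delta'_j$ for $j\notin S$;
- **(F)** $\sigma_j(\delta)\le s_j$ when $\delta_j=-R$, and $\sigma_j(\delta)\ge s_j$ when $\delta_j=R$;
- **(C)** $\|\sigma(\delta)-\sigma(\delta')\|_1\le1/N$ whenever $\|\delta-\delta'\|_\infty\le h$.

A *draw* at $\delta$ is a random sales vector $X\in[0,1]^J$ whose mean, given the past, is $\sigma(\delta)$.

Every NARUM satisfies (S), since a consumer who buys in $S$ at $\delta'$ still does so at $\delta$. Appendix B.4 arranges (F) by adding fictitious demand at very high utilities.

Condition (S) also holds for consumers who buy bundles, provided that raising $\delta_j$ never makes a consumer add another brand and never reduces the number of brands she buys. These are the substitutes condition and the law of aggregate demand of Hatfield and Milgrom (2005).

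**Theorem 3.** *Consider a substitutes system and an integer $\Lambda\ge\log_2(4RJ^2N/(h\alpha))$, and put $\gamma_0=3\cdot10^6\Lambda^7/N$. Algorithm 3 below uses at most $N$ draws. With probability at least $1-\alpha$, its output satisfies $|\sigma_j(\hat\delta)-s_j|\le\sqrt{\gamma_0s_j}+\gamma_0$ for all $j$.*

The following standard consequence of (S) takes the place of convexity.

**Lemma 1.** *Let $\theta\in[-1,1]^J$ satisfy $\theta_j=\operatorname{sign}(\delta_j-\delta'_j)$ whenever $\delta_j\ne\delta'_j$. Then*
$$
\sum_j\theta_j\big(\sigma_j(\delta)-\sigma_j(\delta')\big)\ge0 .
$$

The freedom to choose $\theta_j$ when $\delta_j=\delta_j'$ will be essential.

### 4.2 Bisection by each brand

**Algorithm 1 (Bisection with step $\eta\le1/2$).** Start with the uniform density $f$ on an interval. In round $t$, play the median $x_t$ of $f$ and receive a signal $g_t\in[-1,1]$. Then replace $f(y)$ by
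$$
f(y)\big(1+\eta g_t\operatorname{sign}(y-x_t)\big).
$$

**Lemma 2.** *Let $I$ be a subinterval of relative length $\rho$, and let $\theta_t$ be the average of $\operatorname{sign}(y-x_t)$ over $y\in I$. For any sequence of signals,*
$$
\sum_tg_t\theta_t\le\frac{\log(1/\rho)}{\eta}+\eta\sum_tg_t^2 .
$$

Lemma 2 holds separately for each brand, whatever the others do, and Lemma 1 ties the brands together. The two lemmas already give a simple method.

**Proposition 1.** *Consider a substitutes system with $\sum_j\sigma_j\le1$ and $\sum_js_j\le1$. Put $\Lambda_0=\log(2+2R/h)$ and assume $N\ge2J\Lambda_0$. Let each brand run Algorithm 1 on $[-R-h,R+h]$ for $N$ rounds, with step $\sqrt{J\Lambda_0/(2N)}$ and signal $s_j-X_j$, posting the projection of its point onto $[-R,R]$. Let $\hat\delta_j$ be a median of its $N$ points. For every $\delta'\in\mathcal D$ with $\sigma(\delta')\ge s$,*
$$
\mathbb E\sum_j\big(\sigma_j(\delta')-s_j\big)\mathbf 1\{\hat\delta_j>\delta'_j+h\}\le6\sqrt{J\Lambda_0/N}+2/N .
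$$
*The symmetric bound holds when $\sigma(\delta')\le s$.*

This places most brands between the solutions for slightly perturbed targets. It does not bound the share errors, because close substitutes may be slightly misaligned with one another. It also allows a few brands to be far off.

### 4.3 The full algorithm

To control share errors, we give each brand a *supply schedule*, which links its planned sales $q_j$ to the utility it posts:
$$
q_j=s_j-\lambda(\delta_j-c_j)-A_j\xi_j,\qquad
\xi_j\in[-1,1],\quad \xi_j=\operatorname{sign}(\delta_j-b_j)\ \text{ if }\delta_j\ne b_j. \tag{4.1}
$$
The brand now bisects on $q_j$. It stays at its *anchor* $b_j$ for all planned sales in
$$
I_j=\big[s_j-\lambda(b_j-c_j)-A_j,\ s_j-\lambda(b_j-c_j)+A_j\big].
$$
Solving (4.1) for $\delta_j$ and projecting gives
$$
\psi_j(q)=\Pi_{[-R,R]}\Big(b_j-\frac{q-\Pi_{I_j}(q)}{\lambda}\Big),
$$
which is nonincreasing and $1/\lambda$-Lipschitz.

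The slope $\lambda$ starts near zero, so that supply is almost fixed. After each stage we double it, rotating the schedule about the estimated equilibrium, until the utilities are pinned down.

To protect every brand, a brand *sleeps* at its anchor until its sales give firm evidence against it. The error of a stage then depends only on the brands that really need to move.

The parameters are
$$
T=\Big\lfloor\frac N{\Lambda^2}\Big\rfloor,\quad
w_j=\sqrt{\frac{\Lambda s_j}{T}}+\frac{1000\Lambda^3}{T},\quad
B_j=Tw_j,\quad
\eta_j=\frac{\Lambda}{B_j},\quad
\lambda_1=\frac1{2RJN}.
$$

**Algorithm 2 (One stage, given $b,c,\lambda,A$).** Brand $j$ starts asleep if $I_j\cap[0,1]$ is nonempty, and we then write this interval as $[q_j^-,q_j^+]$. Otherwise it starts awake. A brand that is awake runs a fresh copy of Algorithm 1 on $[0,1]$ with step $\eta_j$. For $t=1,\dots,T$:

1. A sleeping brand posts $b_j$. An awake brand posts $\psi_j(q_{jt})$, where $q_{jt}$ is its bisection point.
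2. Take one draw $X_t$ at the posted vector $\delta_t$.
3. An awake brand receives the signal $X_{jt}-q_{jt}$.
4. A sleeping brand wakes, for the remaining rounds, if
$$
\sum_{u\le t}X_{ju}\notin\big[\,tq_j^--28B_j,\ tq_j^++28B_j\,\big].
$$

Return the average $\bar\delta$ of the $T$ posted vectors.

**Algorithm 3 (Sales-based adjustment).** Set $b=0$. For each epoch $n=1,\dots,\Lambda$:

1. Set $A_j=1000\,n\Lambda w_j$, $c=b$ and $\lambda=\lambda_1$.
2. Repeat $\Lambda$ times: run Algorithm 2, then replace $c$ by $(c+\bar\delta)/2$ and $\lambda$ by $2\lambda$.
3. Set $b=c$.

Return $\hat\delta=b$. (If $T=0$, return $0$.)

Each epoch widens the tolerance $A_j$ slightly. In exchange it divides by six, up to a small remainder, the total error that lies outside the tolerances.

### 4.4 Implementation

Each density is a step function with at most $T+1$ pieces. Store it in a balanced search tree with subtree masses and deferred multipliers. Finding the median, splitting there and rescaling both sides then takes $O(\log N)$ arithmetic operations. Up to this logarithm, the bookkeeping costs as much as comparing one consumer's $J$ utilities.

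## 5. Concluding remarks

Up to logarithms, neither nonadditivity nor roughness nor non-invertibility makes demand inversion more expensive than one simulated evaluation of demand. Yogurts that watch only their own sales can find the utilities that rationalize the data.

We have not determined the right power of the logarithm, which lies between one and seven. Nor have we tested the algorithms numerically. Bundles with complementarities violate (S) and remain outside the analysis.

## Appendix A. Additional theoretical results

Theorem 1 also applies to the finite matching markets of BGHOS, where demand is discontinuous. Let there be $n$ consumers with continuous, strictly increasing utilities $\mathcal U_{ij}$, and $m_j\ge1$ jars of brand $j$. Assume $n-\sum_jm_j>2\sum_j(\sqrt{m_j}+1)$. Fix $0<\beta\le R$ such that $\mathcal U_{ij}(-R+\beta)<\mathcal U_{i0}(0)<\mathcal U_{ij}(R)$ for all $i$ and all $j\in\mathcal J$.

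**Corollary 2.** *With $nJ\cdot\operatorname{polylog}(nR/(\beta\alpha))$ utility evaluations and arithmetic operations, one can find $\hat\delta$ and an assignment with two properties.*

*(i) A consumer $i$ assigned to $j$ has $\mathcal U_{ij}(\hat\delta_j+\beta)\ge\mathcal U_{ik}(\hat\delta_k)$ for all $k$.*

*(ii) With probability at least $1-2\alpha$, the number assigned to every brand $j$ differs from $m_j$ by $O\big(\sqrt{m_j\log(2J/\alpha)}+\log(2J/\alpha)\big)$.*

The running time is nearly linear in the number of consumer–brand pairs.

*Proof.* Draw $i$ uniformly, draw $\zeta$ uniformly on $[0,\beta]^J$, and let $i$ choose at $\delta+\zeta$. With $s_j=m_j/n$, this model satisfies Assumptions 1, 2 and 3(a). Shifting the cube by at most $h$ in each coordinate changes its law by at most $Jh/\beta$ in total variation. So 3(b) holds with $h=\beta/(2JN)$.

Take $N=n\cdot\operatorname{polylog}(nR/(\beta\alpha))$ large enough that $\gamma\le1/n$. Theorem 1 gives $|n\sigma_j(\hat\delta)-m_j|\le\sqrt{m_j}+1$ for all $j$. Finally, let each consumer choose at $\hat\delta$ plus her own independent $\zeta$. This gives (i), and Bernstein's inequality with a union bound gives (ii). ∎

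## Appendix B. Proofs

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The expression is linear in $\theta$, so we may assume $\theta\in\{-1,1\}^J$. Let $S=\{j:\theta_j=1\}$. By (S), $\sigma_S(\delta)\ge\sigma_S(\delta')$ and $\sigma_{S^c}(\delta')\ge\sigma_{S^c}(\delta)$. Add the two inequalities. ∎

*Lemma 2.* Rescale the interval to $[0,1]$. Since $x_t$ is the median, each update preserves total mass. By Jensen's inequality, the average over $I$ of the logarithm of the final density is at most $\log(1/\rho)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the same average is at least $\eta\sum_tg_t\theta_t-\eta^2\sum_tg_t^2$. ∎

### B.2 Proof of Proposition 1

Extend $\sigma$ to $\mathbb R^J$ by $\sigma\circ\Pi_{\mathcal D}$. This preserves (S) and (C). Let $x_t$ be the vector of bisection points, put $z_{jt}=\sigma_j(x_t)-s_j$, and let $\varphi_{jt}$ be the fraction of $[\delta'_j,\delta'_j+h]$ lying below $x_{jt}$. Taking expectations in Lemma 2,
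$$
\mathbb E\sum_tz_{jt}(2\varphi_{jt}-1)\le G_j:=\frac{\Lambda_0}\eta+\eta\,\mathbb E\sum_t(X_{jt}+s_j).
$$
Apply Lemma 2 also to $[-R-h,-R]$. By (F), $z_{jt}\le0$ whenever $x_{jt}<-R$, so this gives $\mathbb E\sum_tz_{jt}\le G_j$. Adding the two bounds, $\mathbb E\sum_tz_{jt}\varphi_{jt}\le G_j$. Moreover $\sum_jG_j\le2\sqrt{2J\Lambda_0N}$.

Let $y$ be uniform on $\prod_j[\delta_j',\delta_j'+h]$ and put $S=\{j:x_{jt}>y_j\}$. By (S) and (C),
$$
\sigma_S(x_t)\ge\sigma_S(y)\ge\sigma_S(\delta')-1/N.
$$
Averaging over $y$ gives $\sum_jz_{jt}\varphi_{jt}\ge\sum_j(\sigma_j(\delta')-s_j)\varphi_{jt}-1/N$. If $\hat\delta_j>\delta'_j+h$, then $\varphi_{jt}=1$ in at least half the rounds. Summing over $t$ proves the bound. For the symmetric bound use the intervals $[\delta_j'-h,\delta_j']$ and $[R,R+h]$. ∎

### B.3 Proof of Theorem 3

We may assume $N\ge3\cdot10^6\Lambda^7$, since otherwise the claim is trivial. The vectors $b$, $c$ and $\bar\delta$ always lie in $\mathcal D$. In every stage $\lambda\ge\lambda_1$ and $A_j\le1000\Lambda^2w_j$. The choice of parameters gives
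$$
\eta_j\le\frac1{1000\Lambda^2},\qquad B_j=\frac\Lambda{\eta_j}\ge1000,\qquad \eta_jTs_j\le B_j,\qquad \eta_jTA_j\le B_j. \tag{B.1}
$$
Put $\rho=\lambda_1h$. Then $\rho\le1/(2JN)$ and $\log(1/\rho)\le\Lambda$.

**Lemma 3 (Stage equilibrium).** *There is a unique $\delta^*\in\mathcal D$ such that $\delta^*$ and $q^*=\sigma(\delta^*)$ satisfy (4.1). It satisfies $\delta^*=\psi(q^*)$. If $\delta'$ is the equilibrium for $(\lambda',c')$, with the same $b$ and $A$, then*
$$
\lambda'\|\delta'-\delta^*\|_1\le\|\lambda'(\delta^*-c')-\lambda(\delta^*-c)\|_1. \tag{B.2}
$$

*Proof.* By Brouwer's theorem there is $q^*\in[0,1]^J$ with $q^*=\sigma(\psi(q^*))$. Put $\delta^*=\psi(q^*)$, and let $u_j$ be the value of $\psi_j(q^*_j)$ before projection onto $[-R,R]$. The pair $(u_j,q_j^*)$ satisfies (4.1).

If $u_j>R$, then $u_j$ exceeds both $b_j$ and $c_j$, so $q_j^*<s_j$. But then $\delta^*_j=R$, which contradicts (F). The case $u_j<-R$ is symmetric. Hence $u=\delta^*$, and (4.1) holds.

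For (B.2), apply Lemma 1 with $\theta_j=\operatorname{sign}(\delta'_j-\delta^*_j)$, where $\operatorname{sign}0=0$. Since $\theta_j(\xi'_j-\xi^*_j)\ge0$, we obtain
$$
0\le-\sum_j\theta_j\big[\lambda'(\delta'_j-c'_j)-\lambda(\delta^*_j-c_j)\big].
$$
Writing $\delta'_j-c'_j=(\delta'_j-\delta^*_j)+(\delta^*_j-c'_j)$ gives (B.2). Uniqueness is the case $(\lambda',c')=(\lambda,c)$. ∎

By uniqueness and compactness, $\delta^*$ depends continuously on the inputs. It is therefore a measurable function of the history before the stage. Call $M=\{j:\delta^*_j\ne b_j\}$ the set of *movers*.

**Lemma 4 (One stage).** *Given the past, with probability at least $1-3Je^{-\Lambda}$,*
$$
\lambda\|\bar\delta-\delta^*\|_1\le60\sum_{j\in M}w_j+\frac{\lambda\|\delta^*-c\|_1}{100\Lambda^2}+\frac4N .
$$

*Proof.* **Step 1: quantities and signs.** Let brand $j$ sleep in rounds $t\le\tau_j$. Thus $\tau_j=0$ if it starts awake, and $\tau_j=T$ if it never wakes. A brand outside $M$ has $q_j^*\in I_j\cap[0,1]$, so it starts asleep. A mover has $q_j^*\notin I_j$.

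For sleeping rounds, define $q_{jt}$ to be the projection of $q^*_j$ onto $[q_j^-,q_j^+]$. Then in every round $q_{jt}\in[0,1]$ and $\delta_{jt}=\psi_j(q_{jt})$.

Choose an interval in $[0,1]$ of length $\rho$ that contains $q^*_j$. In awake rounds, let $\theta_{jt}$ be the average of $\operatorname{sign}(y-q_{jt})$ over that interval. In sleeping rounds, let $\theta_{jt}$ be a constant, chosen as follows.

- For a mover, take $\operatorname{sign}(q^*_j-q_{jt})$.
- For a brand outside $M$, take $-1$ if it woke through the upper boundary, $+1$ if it woke through the lower boundary, and $0$ if it never woke.

The last choice depends on later draws. This is harmless, because Step 2 holds path by path and Step 3 covers both signs.

**Step 2: a lower bound for the market.** Fix $t$. Call an awake brand *close* if $|q_{jt}-q_j^*|\le\rho$. Replace $\delta_{jt}$ by $\delta^*_j$ for all close brands. This moves each coordinate by at most $\rho/\lambda\le h$.

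Every other awake brand, and every sleeping mover, has $\theta_{jt}=\operatorname{sign}(q^*_j-q_{jt})$. As $\psi_j$ is nonincreasing, this equals $\operatorname{sign}(\delta_{jt}-\delta^*_j)$ whenever the two utilities differ. A sleeping brand outside $M$ has $\delta_{jt}=\delta^*_j$. So Lemma 1 applies to the modified vector and $\delta^*$. With (C), it gives
$$
\sum_j\theta_{jt}(\sigma_j(\delta_t)-q_j^*)\ge-1/N .
$$
Also $\theta_{jt}(q_j^*-q_{jt})\ge|q_j^*-q_{jt}|-2\rho$ for every $j$, and $2J\rho\le1/N$. Define
$$
D_j=\sum_t|q_{jt}-q_j^*|,\qquad G_j=\sum_t\theta_{jt}\big(\sigma_j(\delta_t)-q_{jt}\big).
$$
Adding the two inequalities and summing over $t$,
$$
\sum_jD_j\le\sum_jG_j+2T/N. \tag{B.3}
$$

**Step 3: simulation noise.** Fix a brand and drop its subscript. Write $\sigma_t=\sigma_j(\delta_t)$ and $\Sigma=\sum_{t\le T}\sigma_t$.

Since $X_t\in[0,1]$, its conditional variance is at most $\sigma_t$. For any predictable $v_t\in[-1,1]$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ shows that
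$$
\exp\Big(\eta\sum_{u\le t}v_u(\sigma_u-X_u)-\eta^2\sum_{u\le t}\sigma_u\Big)
$$
is a supermartingale. Apply the maximal inequality with $v_t=1$, with $v_t=-1$, and with $v_t=\theta_t\mathbf 1\{t>\tau\}$. Except with probability $3e^{-\Lambda}$,
$$
\max_{t\le T}\Big|\sum_{u\le t}(\sigma_u-X_u)\Big|\le\eta\Sigma+B,
\qquad
\sum_{t>\tau}\theta_t(\sigma_t-X_t)\le\eta\Sigma+B. \tag{B.4}
$$
Assume from now on that (B.4) holds for every brand.

**Step 4: the size of the noise.** Put $e=\lambda|\delta^*_j-c_j|$ and $V=\eta(Te+D)$. By (4.1), $q^*\le s+A+e$. So (B.1) gives
$$
\eta\sum_tq_t\le\eta(Tq^*+D)\le2B+V. \tag{B.5}
$$

The waking rule and $q^+-q^-\le2A$ give
$$
\sum_{t\le\tau}X_t\le\sum_{t\le\tau}q_t+2AT+28B+1.
$$
For the awake rounds, apply Lemma 2 to $[1-\rho,1]$. The averaged sign is $1$ unless $q_t>1-\r-ho$, and in that case $X_t-q_t<\rho$. Since $(X_t-q_t)^2\le X_t+q_t$, we get
$$
\sum_{t>\tau}(X_t-q_t)\le B+\eta\sum_{t>\tau}(X_t+q_t)+2\rho T .
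$$
Hence $\sum_{t>\tau}X_t\le2\sum_{t>\tau}q_t+2B$. Over the whole stage,
$$
\sum_tX_t\le2\sum_tq_t+2AT+31B.
$$
By (B.1) and (B.5), this gives the first bound below. The second follows because (B.4) implies $(1-\eta)\Sigma\le\sum_tX_t+B$.
$$
\eta\sum_tX_t\le7B+2V,\qquad \eta\Sigma\le8B+3V. \tag{B.6}
$$

**Step 5: an upper bound for each brand.** By Lemma 2 and (B.4)–(B.6), the awake rounds contribute to $G$ at most
$$
B+\eta\sum_t(X_t+q_t)+\eta\Sigma+B\le19B+6V.
$$
By (B.4) and (B.6), the sleeping rounds contribute at most $Y+9B+3V$, where $Y=\sum_{t\le\tau}\theta_t(X_t-q_t)$. Therefore
$$
G\le Y+28B+9V .
$$
There are three cases.

- *A mover.* While it sleeps, $(\theta_t,q_t)$ equals $(1,q^+)$ or $(-1,q^-)$. The waking rule gives $Y\le28B+1$, so $G\le57B+9V$.
- *A brand outside $M$ that woke.* While it slept, $q_t=q^*\in[q^-,q^+]$. The waking rule and our choice of sign give $Y\le-28B$, so $G\le9V$.
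- *A brand outside $M$ that never woke.* Here $G=0$.

Insert these bounds in (B.3), and write $\bar\eta=1/(1000\Lambda^2)$:
$$
(1-9\bar\eta)\,\frac1T\sum_jD_j\le57\sum_{j\in M}w_j+9\bar\eta\,\lambda\|\delta^*-c\|_1+\frac2N .
$$
Since $\psi_j$ is $1/\lambda$-Lipschitz, $\lambda\|\bar\delta-\delta^*\|_1\le T^{-1}\sum_jD_j$. The lemma follows. ∎

Let $b^n$ be the anchor after epoch $n$, with $b^0=0$. The total error outside the current tolerances is
$$
\Phi_n=\sum_j\big(|\sigma_j(b^n)-s_j|-1000\,n\Lambda w_j\big)^+\le J .
$$

**Lemma 5 (One epoch).** *If the conclusion of Lemma 4 holds in every stage of epoch $n$, then $\Phi_n\le\Phi_{n-1}/6+12\Lambda/N$.*

*Proof.* Write $b=b^{n-1}$ and $\Phi=\Phi_{n-1}$. Let $\lambda_k$, $c^k$, $\delta^k$ and $M_k$ be the slope, center, equilibrium and set of movers of stage $k$. Define them also for $k=\Lambda+1$, although that stage is not run. Put
$$
E_k=\lambda_k\|\delta^k-c^k\|_1,\qquad d_k=\lambda_k\|\bar\delta^k-\delta^k\|_1 .
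$$
Then $E_1\le2RJ\lambda_1=1/N$.

*There are few movers.* Apply Lemma 1 to $\delta^k$ and $b$, with $\theta_j=0$ outside $M_k$, and substitute (4.1):
$$
\sum_{j\in M_k}A_j\le\sum_{j\in M_k}|\sigma_j(b)-s_j|+E_k .
$$
Now $A_j$ exceeds the previous tolerance by $1000\Lambda w_j$. Hence $1000\Lambda\sum_{j\in M_k}w_j\le\Phi+E_k$, and Lemma 4 gives
$$
d_k\le\frac{0.07}{\Lambda}(\Phi+E_k)+\frac4N .
$$

*Rotation moves the equilibrium little.* The update of $c$ and $\lambda$ gives
$$
\lambda_{k+1}(\delta^k-c^{k+1})=\lambda_k(\delta^k-c^k)+\lambda_k(\delta^k-\bar\delta^k).
$$
By (B.2), $\lambda_{k+1}\|\delta^{k+1}-\delta^k\|_1\le d_k$. The triangle inequality then gives $E_{k+1}\le E_k+2d_k$. So
$$
\Phi+E_{k+1}\le\Big(1+\frac{0.14}\Lambda\Big)(\Phi+E_k)+\frac8N .
$$
Iterating, and using $e^{0.14}<7/6$, we obtain $E_{\Lambda+1}\le\Phi/6+11\Lambda/N\le2J$.

*The last equilibrium is pinned down.* We have $\lambda_{\Lambda+1}=2^\Lambda\lambda_1\ge2J/h$. The new anchor $b^n=c^{\Lambda+1}$ therefore lies within $h$ of $\delta^{\Lambda+1}$ in every coordinate. By (4.1),
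$$
\sum_j\big(|\sigma_j(\delta^{\Lambda+1})-s_j|-A_j\big)^+\le E_{\Lambda+1}.
$$
Condition (C) now gives $\Phi_n\le E_{\Lambda+1}+1/N$. ∎

*Proof of Theorem 3.* There are $\Lambda^2$ stages of $T$ draws each. The probability that Lemma 4 fails in some stage is at most $3J\Lambda^2e^{-\Lambda}\le3JN2^{-\Lambda}\le\alpha$. Otherwise Lemma 5 gives
$$
\Phi_\Lambda\le J6^{-\Lambda}+14.4\Lambda/N\le15\Lambda/N .
$$
Every term of $\Phi_\Lambda$ obeys the same bound. Using $T\ge N/(2\Lambda^2)$, we conclude that for every $j$,
$$
|\sigma_j(\hat\delta)-s_j|\le1000\Lambda^2w_j+\frac{15\Lambda}N\le\sqrt{\gamma_0s_j}+\gamma_0 . \qquad ∎
$$

### B.4 Proof of Theorem 1

Write $\Pi$ for projection onto $[-R,R]^J$. For $x\in[-2R,2R]^J$, define
$$
\tilde\sigma_j(x)=\tfrac12\Big(\sigma_j(\Pi x)+s_j\frac{(x_j-R)^+}{R}\Big),\qquad \tilde s_j=\tfrac12s_j .
$$
This is a substitutes system with range $2R$.

- (S) holds because $\Pi$ preserves weak inequalities and the added term is nondecreasing in its own coordinate.
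- (F) holds at $-2R$ by Assumption 3(a), and at $2R$ by construction.
- (C) holds by Assumption 3(b), since $h\le R/N$ and $\sum_js_j\le1$.

One simulated choice at $\Pi x$ yields a draw: replace $\sigma_j(\Pi x)$ by the indicator that brand $j$ was chosen.

Let $\hat x$ be the output of Algorithm 3, and put $\hat\delta=\Pi\hat x$. By Theorem 3, with $\gamma=2\gamma_0$, with probability at least $1-\alpha$,
$$
\Big|\sigma_j(\hat\delta)+s_j\frac{(\hat x_j-R)^+}{R}-s_j\Big|\le\Delta_j\qquad\text{for all }j .
$$
This gives (3.1) whenever $\hat x_j\le R$. It also gives $\sigma_j(\hat\delta)\le s_j+\Delta_j$ for every $j$, so $\sigma_0(\hat\delta)>s_0/2$. If $\hat x_j>R$, then $\hat\delta_j=R$, and Assumption 3(a) yields $\sigma_j(\hat\delta)\ge s_j$. So (3.1) holds in this case too. The remaining claims follow from Sections 4.3 and 4.4. ∎

### B.5 Proof of Corollary 1

The bound on $\gamma$ gives $0<s_j^\pm\le2s_j$. The tolerances for $s^\pm$ are therefore at most $\sqrt2\Delta_j$. By Theorem 1, with probability at least $1-2\alpha$,
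$$
s_j-4\Delta_j<\sigma_j(\hat\delta^-)<s_j<\sigma_j(\hat\delta^+)<s_j+4\Delta_j\qquad\text{for all }j.
$$
Let $\sigma(\delta)=s$, and suppose $S=\{j:\delta_j>\hat\delta^+_j\}$ is nonempty. Property (S) holds on all of $\mathbb R^J$ in a NARUM. It gives $s_S\ge\sigma_S(\hat\delta^+)>s_S$, a contradiction. The lower bound is symmetric.

For convergence, take any sequence of outputs $\hat\delta^+$ satisfying these inequalities with $\gamma\to0$. By continuity, each limit point lies in $\sigma^{-1}(s)$. It also dominates every element of that set, so it is the greatest element. Compactness and $\alpha\to0$ give convergence in probability. The same argument applies to $\hat\delta^-$. ∎

### B.6 Proof of Theorem 2

Set $\varepsilon_0=0$. Each consumer has at most one *own* brand $l$, for which $\varepsilon_l=-Z$. Her other brand shocks are independent and uniform on $[-3,-2]$. At utilities in $[-1,1]^J$, she buys her own brand if $\delta_l>Z$, and otherwise buys nothing. Model $k\in\{1,\dots,K\}$ has the following consumers.

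| Own brand | Mass | Law of $Z$ |
|---|---|---|
| each $l\ne j$ | $s_l$ | uniform on $[-1,0]$ |
| $j$ | $(1-2\kappa)s_j$ | uniform on $[-1,0]$ |
| $j$ | $4\kappa s_j$ | uniform on $[(k-1)/K,\,k/K]$ |
| none | $s_0-2\kappa s_j$ | – |

Assumptions 1, 2 and 3(a) and the Lipschitz bound are immediate. In model $k$, the inequality $|\sigma_j(\hat\delta)-s_j|\le\kappa s_j$ forces $\hat\delta_j\in((k-1)/K,k/K)$. A successful procedure therefore identifies $k$.

When $\delta_j\le0$, all the models have the same choice probabilities. When $\delta_j>0$, they differ only in the probabilities of $j$ and $0$. These differ by at most $4\kappa s_j$, and both are at least $s_j/2$ in every model. Bounding the Kullback–Leibler divergence by the chi-square divergence, one choice contributes at most $64\kappa^2s_j$.

Take $k$ uniform. By the chain rule, its mutual information with the whole record is at most $64N\kappa^2s_j$. Fano's inequality requires this to be at least $\frac23\log K-\log2\ge\frac13\log K$. ∎
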